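\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tarc}{\tau_{\textnormal{arc}}}
\newcommand{\tcov}{\tau_{\textnormal{cov}}}

\begin{document}

\title{A Sharp Lower Bound on the Directed-Edge Cover Time\\ of True Self-Avoiding Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding and Anantharam proposed a sampler based on true self-avoiding walk (TSAW), in which overused directed edges are penalized exponentially at a rate $\lambda$. They showed that TSAW covers the star with $m$ edges in about $(2/\lambda)\,m\log\log m$ steps. We ask whether any graph can do better. Throughout, $\lambda>0$ is fixed and the base kernel is simple random walk.

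We prove that on every connected simple graph with $m$ edges, the time $\tarc$ needed to traverse every edge in both directions satisfies
\[
\tarc\ \ge\ \frac{2m}{\lambda}\log\log m-O(m)
\qquad\text{with probability }1-O(\ee^{-\sqrt m}).
\]
The star and the complete graph both attain this bound up to $O(m)$. For trees, the same bound holds for the time to visit all vertices, so no tree improves on the star by more than $O(m)$ steps. These statements follow from a lower-tail estimate whose form is also sharp. On graphs of bounded degree the $\log\log m$ rate is unattainable: there $\tarc=\Omega(m\sqrt{\log m})$ with high probability.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite connected simple graph with $m\ge1$ edges, and let $\vec E$ be its set of $2m$ directed edges, or \emph{arcs}. Fix $\lambda>0$ and put $\rho:=\ee^{-\lambda}$. For a walk $(X_t)_{t\ge0}$ started at a vertex $x$, write $N_t(u,v)$ for the number of steps from $u$ to $v$ among the first $t$. We study the true self-avoiding walk defined by
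\begin{equation}\label{eq:rule}
\Pbb(X_{t+1}=v\mid X_0,\dots,X_t)
=\frac{\rho^{N_t(u,v)}}{\sum_{w\sim u}\rho^{N_t(u,w)}},
\qquad u=X_t,\quad v\sim u.
\end{equation}
This is the sampler of Ding and Anantharam \cite{DA} with simple random walk as its base kernel. Its vertex and arc cover times are
\[
\tcov:=\min\{t:\{X_0,\dots,X_t\}=V\},
\qquad
\tarc:=\min\{t:N_t(e)\ge1\text{ for all }e\in\vec E\}.
\]

On the star, started from the hub, $\tarc=\tcov+1$. Theorem~3.1 of \cite{DA} shows that both are asymptotic in probability to $(2/\lambda)\,m\log\log m$, whereas simple random walk needs order $m\log m$ steps. For other graphs, Corollary~4.9 of \cite{DA} shows that every arc is traversed infinitely often. This leaves open how far the saving seen on the star can go. Every connected graph has a tour through all its arcs of length $2m$, and one might hope that on a well-chosen graph self-avoidance would keep the walk close to such a tour.

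Our main result rules this out. There is a constant $C=C(\lambda)$ such that, for every graph, every starting vertex and every integer $k\ge1$,
\begin{equation}\label{eq:main}
\Pbb(\tarc\le 2mk)\ \le\ C\exp\Bigl(-m\exp\bigl(-C\ee^{\lambda k}\bigr)\Bigr).
\end{equation}
For fixed $k$, this says that covering the arcs in linear time is exponentially unlikely. For growing $k$, it gives
\[
\tarc\ \ge\ \frac{2m}{\lambda}\log\log m-O(m)
\]
with high probability. The star shows that \eqref{eq:main} can be improved only in its constants, and the complete graph attains the last display as well. On trees we prove \eqref{eq:main} for $\tcov$, the quantity considered in \cite{DA}. We make no claim about $\tcov$ on graphs with cycles.

The $\log\log m$ rate also requires large degrees: if the degrees are bounded, then $\tarc=\Omega(m\sqrt{\log m})$ with high probability. For the sampler, these are lower bounds on the time before all transition counts can be accurate in relative terms. Until $\tarc$, some count is zero although its target value is $t/(2m)$.

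The difficulty is that the walk is adaptive. On the star, an arc that is slow to be chosen does not affect the order in which the other arcs are chosen. On a general graph, skipping an arc changes the whole future trajectory, and may bring the walk back until the arc is used. We handle this in two steps. First, we condition on the net flow across each edge, the tree of last exits, and suitable local times. The numbers of back-and-forth crossings of the edges then become independent, and each can vanish unless the edge belongs to a certain part of the tree. Second, we show that local times tend to decay along that part of the tree. Hence a short trajectory always has many edges whose back-and-forth crossings vanish with appreciable probability.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:warmup} sets up the clock representation and gives the two extremal examples. Section~\ref{sec:lower} proves the lower bounds. Two routine proofs are in the appendices. Throughout, $c$ and $C$ are positive constants that may change from line to line and depend only on $\lambda$, unless stated otherwise.

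\section{Related Work}\label{sec:related}

The closest result is the analysis of the star in \cite{DA}. We use the same exponential clocks, which go back to Rubin's construction \cite{Davis}, but now with one clock for each arc of an arbitrary graph. We know of no earlier superlinear lower bound on $\tarc$ for the walk \eqref{eq:rule} that holds on all graphs.

For simple random walk, the corresponding extremal questions are classical. Feige \cite{Feige} proved that the expected cover time of every $n$-vertex graph is at least $(1-o(1))n\log n$. Brightwell and Winkler \cite{BW} showed that the star is extremal among trees. Times to traverse all edges were studied by Zuckerman \cite{Zuckerman} and by Georgakopoulos and Winkler \cite{GW}. Covering the vertices in linear time is exponentially unlikely, as shown by Benjamini, Gurel-Gurevich and Morris \cite{BGM} for bounded degrees and by Dubroff and Kahn \cite{DK} in general. These arguments use the Markov property of the position, which TSAW lacks. Memory can change the answer: a walk that prefers unvisited edges visits all vertices of suitable expanders in linear time \cite{BCF}.

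TSAW originates with Amit, Parisi and Peliti \cite{APP}. T\'oth and Vet\H{o} \cite{TV} studied the directed-edge version on $\mathbb Z$, and Nguyen \cite{Nguyen} recently treated recurrence of the undirected-edge version on infinite trees. The recursion \eqref{eq:J} below, and the martingale attached to it, are standard in T\'oth's Ray--Knight theory for one-dimensional self-interacting walks \cite{Toth}. We apply them along paths in a random spanning tree of a general graph.

Our product formula, Lemma~\ref{lem:product}, is an analogue for TSAW of the joint density of crossings, local times and the last-exit tree given by Huang, Kious, Sidoravicius and Tarr\`es \cite{HKST} for Markov jump processes. That work follows \cite{KR,MRT} on reinforced processes. The combinatorial argument behind all these formulas is the one in the BEST theorem \cite{BEST}.

\section{A warm-up: the star and the complete graph}\label{sec:warmup}

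We first record the upper bounds that our lower bound will match. Part~(i) is a small refinement of Theorem~3.1 of \cite{DA}.

\begin{proposition}[two extremal examples]\label{prop:examples}
Fix $\lambda>0$.
\begin{enumerate}
\item[\textnormal{(i)}] On the star with $m$ edges, started from the hub, $\tarc\le\frac{2m}{\lambda}\log\log m+Cm$ with probability tending to one as $m\to\infty$. Moreover, for all $m\ge1$ and $k\ge C$,
\[
\Pbb(\tarc\le2mk)\ \ge\ \tfrac12\exp\Bigl(-m\exp\bigl(-c\,\ee^{\lambda k}\bigr)\Bigr).
\]
\item[\textnormal{(ii)}] On the complete graph with $m$ edges, $\tarc\le\frac{2m}{\lambda}\log\log m+Cm$ with probability tending to one as $m\to\infty$.
\end{enumerate}
\end{proposition}

All our proofs use the following construction. For an arc $e$, write $e^-$ for its tail, $e^+$ for its head and $\bar e$ for its reversal. Let $(\xi_{e,i})_{e\in\vec E,\,i\ge0}$ be independent exponential variables of mean one, and set
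\[
S_e(a):=\sum_{i=0}^{a-1}\rho^{-i}\xi_{e,i},
\qquad
F_e(s):=\max\{a\ge0:S_e(a)\le s\}.
\]
We say that the \emph{clock} of $e$ rings at the times $S_e(1),S_e(2),\dots$. The \emph{list} at a vertex $u$ records the arcs leaving $u$, with repetitions, in the order in which they ring. On its $i$th departure from $u$, the walk follows the $i$th entry of this list. By the lack of memory of the exponential law, the resulting walk obeys \eqref{eq:rule}.

Almost surely the rings are distinct and each arc occurs infinitely often in its list. Some vertex is visited infinitely often, so by connectivity every arc is traversed infinitely often.

For a generic clock $(S,F)$, define
\[
p_s(a):=\Pbb(F(s)=a),
\qquad
W(a):=\Ebb S(a)=\sum_{i=0}^{a-1}\rho^{-i},
\qquad
g(s):=\frac{\log(1+s)}{\lambda},
\]
with $p_s(-1)=0$. Note that
\begin{equation}\label{eq:W}
\rho^{-a}\le W(a+1)\le\frac{\rho^{-a}}{1-\rho},\qquad a\ge0.
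\end{equation}

\begin{lemma}[estimates for one clock]\label{lem:clock}
There is $\theta=\theta(\lambda)\in(0,1)$ such that the following hold for all integers $a\ge0$ and all reals $r,s\ge0$.
\begin{enumerate}
\item[\textnormal{(i)}] The density of $S(a+1)$ at $s$ is $\rho^ap_s(a)$, and $p_s(a)\ge\exp(-\rho^as)\sum_{i\ge0}p_s(a+i)$.
\item[\textnormal{(ii)}] If $S'$ is an independent clock, then $\Ebb\sqrt{W(F(S'(a)))}\le\theta\sqrt{W(a)}$.
\item[\textnormal{(iii)}] $\Pbb(|F(s)-g(s)|\ge r)\le C\rho^r$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:clock}, and Proposition~\ref{prop:examples}(ii) in Appendix~\ref{app:complete}.

\begin{proof}[Proof of Proposition~\ref{prop:examples}(i)]
Let $h\ge1$. With probability $(1-\ee^{-h})^m$, all $m$ clocks at the hub ring by time $h$. On this event $\tarc\le2\sum_eF_e(h)$, where $e$ runs over the arcs leaving the hub. Conditionally on the event, the summands are independent, and by Lemma~\ref{lem:clock}(iii) the second moment of $F_e(h)-g(h)$ is bounded. Chebyshev's inequality gives
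\[
\Pbb\bigl(\tarc\le2m(g(h)+C)\bigr)\ \ge\ \Bigl(1-\frac1{2m}\Bigr)(1-\ee^{-h})^m.
\]
The first claim follows with $h=2\log(2m)$. For the second, choose $h$ so that $g(h)+C=k$, and use $1-\ee^{-h}\ge\exp(-2\ee^{-h})$.
\end{proof}

\section{Lower Bounds on General Graphs}\label{sec:lower}

\begin{theorem}[universal lower bound]\label{thm:main}
Fix $\lambda>0$. For every connected simple graph with $m\ge1$ edges, every starting vertex and every integer $k\ge1$, the walk \eqref{eq:rule} satisfies
\[
\Pbb(\tarc\le 2mk)\ \le\ C\exp\Bigl(-m\exp\bigl(-C\ee^{\lambda k}\bigr)\Bigr).
\]
Consequently, for $m\ge3$,
\[
\Pbb\Bigl(\tarc\le\frac{2m}{\lambda}\log\log m-Cm\Bigr)\le C\ee^{-\sqrt m}.
\]
If the graph is a tree, both bounds also hold with $\tcov$ in place of $\tarc$.
\end{theorem}

We will take a union bound over the arc that completes the covering. We therefore begin by describing the walk just before it first uses a given arc.

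\subsection{Stopping the walk at an arc}

Fix an arc $e^*=(y,z)$, and let $\sigma:=\min\{t:(X_t,X_{t+1})=e^*\}$. Write $N:=N_\sigma$, so that $N(e^*)=0$. Define the net flow and the number of back-and-forth crossings by
\[
\phi(e):=N(e)-N(\bar e),
\qquad
\mu(e):=\min\{N(e),N(\bar e)\}.
\]
We also regard $\mu$ as a function on undirected edges. We have $N(e)=\mu(e)+\phi(e)_+$ and
\begin{equation}\label{eq:div}
\sum_{e:\,e^-=u}\phi(e)=\mathbf 1\{u=x\}-\mathbf 1\{u=y\},\qquad u\in V.
\end{equation}

Call a vertex \emph{pendant} if it has degree one and is neither $x$ nor $y$. Call an edge pendant if one of its endpoints is; no edge has two pendant endpoints. Let $U$ be the set of non-pendant vertices, and let $\Omega_*$ be the event that every vertex of $U$ has been visited by time $\sigma$.

\paragraph{Last exits and local times.}
On $\Omega_*$, for $u\in U\setminus\{y\}$, let $T(u)$ be the arc of the last departure from $u$ before time $\sigma$. Its head lies in $U$, because a step to a pendant vertex would be followed by a return to $u$ and another departure. The time of the last visit increases along these arcs. Hence they form a spanning tree $T$ of $U$, with arcs directed from child to parent and with root $y$. Define
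\[
\ell_u:=S_{T(u)}\bigl(N(T(u))\bigr)\quad(u\in U\setminus\{y\}),
\qquad
\ell_y:=S_{e^*}(1),
\qquad
\ell_u:=0\quad(u\notin U).
\]
Since the lists are read in order,
\begin{equation}\label{eq:sandwich}
N(e)\le F_e(\ell_{e^-})\quad\text{if }e^-\in U,
\qquad\qquad
\ell_{e^-}\le S_e(N(e)+1)\quad\text{for all }e.
\end{equation}
The first inequality is an equality unless $e=e^*$.

\begin{lemma}[product formula]\label{lem:product}
Let $\mathsf T$ be a spanning tree of $U$ directed towards $y$. Let $\nu:\vec E\to\{0,1,\dots\}$ satisfy $\nu(e^*)=0$, and suppose that its net flow satisfies \eqref{eq:div}. Then, for $s\in(0,\infty)^U$,
\[
\Pbb\bigl(\Omega_*,\ T=\mathsf T,\ N=\nu,\ (\ell_u)_{u\in U}\in ds\bigr)
=\prod_{e\in\vec E}w_e(\nu(e))\,ds,
\]
where
\[
w_e(a):=
\begin{cases}
\ee^{-s_y}&\text{if }e=e^*,\\
\rho^{a-1}p_{s_{e^-}}(a-1)&\text{if }e\in\mathsf T,\\
1&\text{if }e^-\text{ is pendant},\\
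p_{s_{e^-}}(a)&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Both sides vanish unless $\nu\ge1$ on $\mathsf T$, so assume this. Put $\ell'_u:=S_{\mathsf T(u)}(\nu(\mathsf T(u)))$ for $u\in U\setminus\{y\}$, and $\ell'_y:=S_{e^*}(1)$. We claim that $\Omega_*\cap\{T=\mathsf T,N=\nu\}$ almost surely coincides with the event
\begin{equation}\label{eq:event}
F_e(\ell'_{e^-})=\nu(e)\qquad\text{for all }e\notin\mathsf T\cup\{e^*\}\text{ with }e^-\in U.
\end{equation}
The equality case of \eqref{eq:sandwich} gives one inclusion.

Conversely, assume \eqref{eq:event}. At each vertex $u$, mark the first $\sum_{e^-=u}\nu(e)$ entries of the list. Each arc $e$ is marked exactly $\nu(e)$ times. The last marked entry at $u\in U\setminus\{y\}$ is $\mathsf T(u)$, and the first unmarked entry at $y$ is $e^*$. Run the walk until it stands at a vertex with no unused marked entry. By \eqref{eq:div}, this vertex is $y$.

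The unused marked entries then form a directed multigraph in which every in-degree equals the corresponding out-degree, and in which $y$ is isolated. If this multigraph were nonempty, some $u\in U\setminus\{y\}$ would have an unused marked entry. Then the last one, $\mathsf T(u)$, would be unused, so the parent of $u$ would also have an unused marked entry. Continuing up the tree, we would reach $y$, a contradiction. Thus all marked entries have been used, and the next step is the first traversal of $e^*$. This proves the claim.

The variables $\ell'_u$ depend on distinct clocks, namely those of $\mathsf T\cup\{e^*\}$, and their densities are given by Lemma~\ref{lem:clock}(i). Given these clocks, the conditions in \eqref{eq:event} are independent. Multiplying the densities and the probabilities gives the formula.
\end{proof}

\paragraph{Rigid and free edges.}
On $\Omega_*$, call an edge \emph{rigid} if it has an orientation $e\in T$ with $\phi(e)\le0$. In that case $\mu(e)=N(e)\ge1$, so removing all back-and-forth crossings would remove a last exit. All other edges, including the pendant ones, are \emph{free}. The \emph{price} of the edge with orientations $e,\bar e$ is
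\[
\kappa(e):=\rho^{\phi(e)_+}\,\ell_{e^-}+\rho^{\phi(\bar e)_+}\,\ell_{e^+}.
\]

\begin{lemma}[cheap free edges prevent covering]\label{lem:holes}
Fix $E'\subseteq E$ and $H,M\ge0$. Consider the event that $\Omega_*$ holds, that at least $M$ edges of $E'$ are free with price at most $H$, and that $\mu\ge1$ on every edge of $E'$ other than $\{y,z\}$. Its probability is at most $\exp(1-M\ee^{-H/\rho})$.
\end{lemma}

\begin{proof}
Condition on $\Omega_*$ and on $(T,\ell,\phi)$. This determines the free edges and their prices. The constraint \eqref{eq:div} involves only $\phi$. So by Lemma~\ref{lem:product}, the values of $\mu$ on different edges are conditionally independent. For an edge other than $\{y,z\}$, the conditional probability that $\mu(e)=i$ is proportional to
\[
w_e(\phi(e)_++i)\;w_{\bar e}(\phi(\bar e)_++i),\qquad i\ge0.
\]

Suppose that this edge is free. Let $f\in\{e,\bar e\}$ have a non-pendant tail, and put $a:=\phi(f)_+$. Then
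\[
w_f(a)\ \ge\ \exp(-\rho^{a-1}\ell_{f^-})\sum_{i\ge0}w_f(a+i).
\]
If $f\notin T$, this follows directly from Lemma~\ref{lem:clock}(i). If $f\in T$, then $a\ge1$ because the edge is free, and we apply the same lemma at $a-1$, using $\rho^{a+i-1}\le\rho^{a-1}$.

An orientation with a pendant tail contributes the constant factor $1$. When neither tail is pendant, we bound the sum over $i$ of the products by the product of the two sums. In both cases, $\mu(e)=0$ has conditional probability at least $\ee^{-\kappa(e)/\rho}$. At least $M-1$ of the cheap free edges differ from $\{y,z\}$, so independence gives the bound $\exp(-(M-1)\ee^{-H/\rho})$.
\end{proof}

\subsection{Finding cheap free edges}

A short trajectory leaves many edges lightly used, but these edges may be rigid. The next lemma follows rigid edges down the tree until a free edge is reached. The tree depends on the clocks, so we follow paths that are fixed in advance.

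\begin{lemma}[a short trajectory has many cheap free edges]\label{lem:count}
For each integer $k\ge1$ there is an event $\mathcal G$ with
\[
\Pbb(\mathcal G^c)\le(k+1)\exp(-cm/k^6)
\]
and the following property. For every choice of $e^*$, on $\mathcal G\cap\Omega_*\cap\{\sigma\le2mk\}$ there are at least $cm/k^3$ free edges with
\[
\kappa\le C\rho^{-k}\qquad\text{and}\qquad\mu\le k+C.
\]
If $G$ is a tree and $z$ is pendant, these edges can be chosen pendant.
\end{lemma}

\begin{proof}
\emph{Step 1: fixed paths.}
Choose a cyclic order on the neighbors of each vertex. Define the successor of the arc $(u,v)$ to be $(v,w)$, where $w$ follows $u$ in the order at $v$. This is a permutation of $\vec E$, and it sends $e$ to $\bar e$ only if $e^+$ has degree one. For an arc $e$, let $e_0=e,e_1,e_2,\dots$ be its orbit. Let $r(e)$ be the largest $i$ such that $e_0,\dots,e_i$ are distinct as undirected edges.

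For $e\in\vec E$ and $0\le j\le k$, define
\begin{equation}\label{eq:J}
J_0:=k-j+1,
\qquad
J_{i+1}:=F_{e_{i+1}}\bigl(S_{\bar e_i}(J_i)\bigr),\quad 0\le i<r(e).
\end{equation}
Each step uses two clocks that have not been used before. By Lemma~\ref{lem:clock}(ii), $\Ebb\sqrt{W(J_i)}\le\theta^i\sqrt{W(J_0)}$. Markov's inequality and \eqref{eq:W} give, for integers $b\ge0$,
\begin{equation}\label{eq:Jtail}
\Pbb(J_i>b)\le C\theta^i\rho^{(b-k+j)/2}.
\end{equation}

\emph{Step 2: the event $\mathcal G$.}
Fix $\gamma\in(0,\frac12]$ with $\theta\le\rho^\gamma$. Let $A\ge80$ be an integer, to be chosen depending only on $\lambda$. Put
\[
b_q:=k+A-\lfloor\gamma q\rfloor,
\qquad
B_q:=k+1+A(1+q)^4,
\qquad
R:=\Bigl\lceil\frac{k+A}{\gamma}\Bigr\rceil.
\]
Then $R\ge k$, $b_R=0$, and $0\le b_q\le B_q$ for $0\le q\le R$. Call an arc $e$ \emph{$j$-good} if, for every $0\le i\le\min\{r(e),R-j\}$, the following hold with $q=i+j$:
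\begin{align}
J_i&\le b_q,\label{eq:good1}\\
\rho^aS_f(a+1)&\le\rho^{-A-\lfloor\gamma q\rfloor}
\qquad\text{for }f\in\{e_i,\bar e_i\}\text{ and all integers }a\in[b_q,B_q].\label{eq:good2}
\end{align}
Otherwise call it \emph{$j$-bad}.

Since $\theta^i\rho^{j/2}\le\rho^{\gamma q}$, the bound \eqref{eq:Jtail} shows that \eqref{eq:good1} fails with probability at most $C\rho^{(A+\gamma q)/2}$. By Markov's inequality and \eqref{eq:W}, condition \eqref{eq:good2} fails with probability at most $CA(1+q)^4\rho^{A+\gamma q}$. In both bounds $C$ is independent of $A$. We can therefore fix $A$ so large that, for all $k$, $e$ and $j$,
\[
\Pbb(e\text{ is }j\text{-bad})
\le CA\rho^{A/2}\sum_{q\ge j}(1+q)^4\rho^{\gamma q/2}
\le\frac1{40(1+j)^2}.
\]
From now on $R\le Ck$.

Let $\mathcal G$ be the event that, for each $0\le j\le k$, at most $m/(10(1+j)^2)$ arcs are $j$-bad. The expected number is at most half of this. Because the successor map is a permutation, changing the two clocks of one edge affects the status of at most $2(R+1)$ arcs. The bounded differences inequality \cite{McDiarmid}, applied to the $m$ pairs of clocks, gives
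\[
\Pbb(\mathcal G^c)
\le\sum_{j=0}^k\exp\Bigl(-\frac{m}{800(1+j)^4(R+1)^2}\Bigr)
\le(k+1)\exp(-cm/k^6).
\]
The rest of the proof is deterministic.

\emph{Step 3: choosing starting arcs.}
Work on $\mathcal G\cap\Omega_*\cap\{\sigma\le2mk\}$. Since $\sum_eN(e)=\sigma\le2mk$,
\begin{equation}\label{eq:D}
D:=\sum_{e\in\vec E}(k+1-N(e))_+\ \ge\ 2m+\sum_{e\in\vec E}(N(e)-k-1)_+.
\end{equation}
Also $D=\sum_{j=0}^k\#\{e:N(e)\le k-j\}$. Put $D_j:=D/(1+j)^2$. As $\sum_jD_j<2D$, there is a $j\in\{0,\dots,k\}$ for which at least $D_j/2$ arcs have $N\le k-j$. Fix this $j$.

At least $D_j/4$ edges have $\mu\le k-j$. Orient each of them, from parent to child if it is rigid and arbitrarily otherwise. Discard the $j$-bad arcs, of which there are at most $D_j/20$. Next discard every arc $e$ that violates
\begin{equation}\label{eq:light}
N(e_i)\le B_{i+j}\quad\text{and}\quad N(\bar e_i)\le B_{i+j}
\qquad\text{for all }i\ge0.
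\end{equation}
By \eqref{eq:D}, at most $D/(A(1+q)^4)$ arcs have $N>B_q$. Using again that the successor map is a permutation, the number of arcs violating \eqref{eq:light} is at most
\[
\sum_{i\ge0}\frac{2D}{A(1+i+j)^4}
\le\sum_{i\ge0}\frac{2D_j}{A(1+i)^2}
\le\frac{D_j}{20}.
\]
Thus at least $D_j/8\ge m/(4(k+1)^2)$ starting arcs remain.

\emph{Step 4: descending to a free edge.}
Let $e$ be a remaining arc. We show that there is $L\le\min\{r(e),R-j\}$ such that
\begin{equation}\label{eq:end}
e_L\text{ is free}\qquad\text{and}\qquad\mu(e_L)\le J_L.
\end{equation}
Suppose that $i\le\min\{r(e),R-j\}$, that $e_0,\dots,e_{i-1}$ are rigid, that every rigid arc among $e_0,\dots,e_i$ points from parent to child, and that $\mu(e_i)\le J_i$. These conditions hold for $i=0$. If $e_i$ is free, take $L=i$.

Otherwise $1\le\mu(e_i)\le J_i\le b_{i+j}$, so $i+j<R$. Let $u:=e_i^+$, so that $T(u)=\bar e_i$. The degree of $u$ is at least two. Indeed, the only possible vertex of degree one in $U\setminus\{y\}$ is $x$, and in that case $\phi(T(x))=1$ by \eqref{eq:div}, so its edge is free.

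It follows that $e_{i+1}\ne T(u)$. Hence $e_{i+1}$, if rigid, points from parent to child. Moreover, $e_0,\dots,e_i$ is a simple path down the tree ending at $u$, so $e_{i+1}$ is a new edge and $i+1\le r(e)$. Finally, rigidity gives $N(\bar e_i)=\mu(e_i)\le J_i$, and so $\ell_u\le S_{\bar e_i}(J_i)$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:step}
\mu(e_{i+1})\le N(e_{i+1})\le F_{e_{i+1}}(\ell_u)\le J_{i+1}.
\end{equation}
The conditions therefore hold at $i+1$. They cannot continue beyond $i=R-j$, which proves \eqref{eq:end}.

\emph{Step 5: bounding the price.}
Put $q:=L+j$. By \eqref{eq:end} and \eqref{eq:good1}, $\mu(e_L)\le b_q\le k+A$. Let $f\in\{e_L,\bar e_L\}$ and $a:=\max\{N(f),b_q\}$. Then $a\in[b_q,B_q]$ by \eqref{eq:light}, and
\[
\phi(f)_+=N(f)-\mu(e_L)\ge a-b_q.
\]
By \eqref{eq:sandwich} and \eqref{eq:good2},
\[
\rho^{\phi(f)_+}\ell_{f^-}
\le\rho^{-b_q}\rho^aS_f(a+1)
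\le\rho^{-b_q-A-\lfloor\gamma q\rfloor}
=\rho^{-k-2A}.
\]
So $\kappa(e_L)\le2\rho^{-k-2A}$. A given edge arises as $e_L$ for at most $2(R+1)$ starting arcs. We have therefore found at least $m/(8(k+1)^2(R+1))\ge cm/k^3$ edges with the required properties.

\emph{Step 6: trees.}
Suppose that $G$ is a tree and $z$ is pendant. In Step~3, orient the chosen edges away from $x$ instead. An arc pointing away from $x$ has $\phi=1$ if it lies on the path from $x$ to $y$, and $\phi=0$ otherwise. In particular $N(e_0)\le\mu(e_0)+1\le J_0$.

Replace Step~4 by the following induction. Suppose that $i\le\min\{r(e),R-j\}$, that $e_0,\dots,e_i$ point away from $x$, and that $N(e_i)\le J_i$. If $u:=e_i^+$ is pendant, take $L=i$. Otherwise $u$ has been visited, so $N(e_i)\ge1$ and $i+j<R$ as before. The degree of $u$ is at least two, since $u\ne x$, and if $u=y$ then $e_i^-$ and $z$ are distinct neighbors. So $e_{i+1}$ is a new edge pointing away from $x$.

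We also have $\ell_u\le S_{\bar e_i}(N(e_i))$. If $\phi(e_i)=1$, this is \eqref{eq:sandwich}. If $\phi(e_i)=0$, then $T(u)=\bar e_i$ and equality holds. Thus \eqref{eq:step} holds again and the induction continues. It ends with a pendant edge satisfying \eqref{eq:end}, and Step~5 applies unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\tarc\le2mk$, and let $e^*$ be the last arc to be covered. For this arc, $\sigma=\tarc-1$, the event $\Omega_*$ holds, and $\mu\ge1$ on every edge other than $\{y,z\}$. Apply Lemma~\ref{lem:count}, then Lemma~\ref{lem:holes} with $E'=E$, and sum over the $2m$ choices of $e^*$. This gives
\begin{equation}\label{eq:raw}
\Pbb(\tarc\le2mk)\le(k+1)\ee^{-cm/k^6}+2m\exp\bigl(1-cmk^{-3}\exp(-C\rho^{-k})\bigr).
\end{equation}

If $G$ is a tree, the last vertex to be visited is a leaf $z\ne x$. Let $y$ be its neighbor and $e^*=(y,z)$. Then $z$ is pendant, $\sigma=\tcov-1$, the event $\Omega_*$ holds, and $\mu\ge1$ on every other pendant edge. Taking $E'$ to be the set of pendant edges gives \eqref{eq:raw} for $\tcov$.

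It remains to simplify the bound. There is an absolute constant $C_0$ such that, for $0<\eta\le\frac12$,
\begin{equation}\label{eq:absorb}
\min\bigl\{1,\ (\eta^{-1}+8m)\ee^{-\eta m}\bigr\}\le C_0\,\ee^{-\eta^2m}.
\end{equation}
This is clear if $\eta^2m\le1$. Otherwise $\eta^{-1}\le m$ and $\eta m\ge\frac12\sqrt m+\eta^2m$, and $9m\ee^{-\sqrt m/2}$ is bounded. For $\eta=\exp(-C_1\rho^{-k})$ with $C_1$ large, the right side of \eqref{eq:raw} is at most $(\eta^{-1}+8m)\ee^{-\eta m}$. This proves the first bound.

For the second bound, take $k=\lfloor\lambda^{-1}\log(\log m/(4C_1))\rfloor$. If $k\ge1$, then $\eta^2m\ge\sqrt m$. If $k\le0$, covering by time $2mk$ is impossible. In both cases $2mk\ge\frac{2m}{\lambda}\log\log m-Cm$.
\end{proof}

\subsection{Graphs of bounded degree}

At a vertex of small degree, it is not too unlikely that all the clocks run fast together. This lowers the prices of the incident edges and yields a stronger bound.

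\begin{theorem}[bounded degree]\label{thm:bounded}
Fix $\lambda>0$ and $\Delta\ge1$, and let $c,C$ depend on both. For every connected simple graph with $m\ge1$ edges and maximum degree at most $\Delta$, every starting vertex and every integer $k\ge1$,
\[
\Pbb(\tarc\le2mk)\le C\exp\bigl(-m\,\ee^{-Ck^2}\bigr).
\]
Consequently, $\Pbb(\tarc\le cm\sqrt{\log m})\le C\ee^{-\sqrt m}$.
\end{theorem}

\begin{proof}
We may take $\Delta$ to be an integer. By monotonicity in $k$, we may also assume that $k$ exceeds a large constant.

Call a vertex \emph{balanced} if $S_e(a+1)<S_f(3a)$ for all integers $a\ge k$ and all distinct arcs $e,f$ leaving it. At a balanced vertex, if one outgoing arc has $N\le a$ with $a\ge k$, then every outgoing arc has $N<3a$. We have
\[
\Pbb\bigl(S_f(3a)\le S_e(a+1)\bigr)
\le\Pbb\bigl(\xi_{f,3a-1}\le\rho^{3a-1}S_e(a+1)\bigr)
\le\rho^{3a-1}W(a+1)\le C\rho^{2a}.
\]
So the vertices are unbalanced independently, each with probability at most $C\rho^{2k}$. By Hoeffding's inequality, outside an event of probability $\ee^{-cm/k^6}$, the number of edges meeting unbalanced vertices is at most half the number guaranteed by Lemma~\ref{lem:count}. Let $\mathcal G'$ be $\mathcal G$ with this exceptional event removed.

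Fix $e^*$, and work on $\mathcal G'\cap\Omega_*\cap\{\sigma\le2mk\}$. Let $\{u,v\}$ be an edge given by Lemma~\ref{lem:count} with both endpoints balanced, labelled so that $N(u,v)=\mu(u,v)\le2k$. There are fewer than $6\Delta k$ departures from $u$ before time $\sigma$. By \eqref{eq:div}, $N(v,u)\le6\Delta k$, so there are fewer than $K:=18\Delta^2k$ departures from $v$. Choosing edges greedily, we obtain a matching of at least $M:=cm/k^3$ free edges, all of whose endpoints have fewer than $K$ departures.

Let $\mathcal M$ be the event that $\Omega_*$ holds and such a matching exists. This event, and a choice of the matching, are determined by the lists. We now condition on the lists alone. The list at $u$ specifies the jump chain of the continuous-time Markov chain $s\mapsto(F_e(s))_{e^-=u}$. Hence the gaps between consecutive rings at the vertices are conditionally independent exponential variables, and the first $K$ gaps at each vertex have rates at least $\rho^K$.

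For an endpoint $u$ of the matching, $\ell_u$ is at most the sum of these $K$ gaps. Each gap is at most $1$ with probability at least $\rho^K/2$. So the edges of the matching have price at most $2K$ independently, each with conditional probability at least
\[
\beta:=(\rho^K/2)^{2K}\ge\ee^{-Ck^2}.
\]
By the Chernoff bound, the probability that $\mathcal M$ holds and fewer than $\beta M/2$ free edges have price at most $2K$ is at most $\ee^{-\beta M/8}$.

Apply Lemma~\ref{lem:holes} with $E'=E$ and $H=2K$, and sum over $e^*$ as before:
\[
\Pbb(\tarc\le2mk)\le(k+2)\ee^{-cm/k^6}
+2m\Bigl(\ee^{-\beta M/8}+\exp\bigl(1-\tfrac12\beta M\ee^{-2K/\rho}\bigr)\Bigr).
\]
This is at most $(\eta^{-1}+8m)\ee^{-\eta m}$ with $\eta=\ee^{-C_1k^2}$, so \eqref{eq:absorb} gives the first claim. The second follows by taking $k=\lfloor\sqrt{\log m/(4C_1)}\rfloor$ for large $m$, and enlarging $C$ for the remaining $m$.
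\end{proof}

\section{Conclusion}

For fixed $\lambda$ and the simple random walk kernel, the cover time found in \cite{DA} for the star is optimal in two senses. Up to an additive $O(m)$, no graph with $m$ edges has its arcs covered sooner, and no tree with $m$ edges has its vertices covered sooner. Bounded degrees force the arc cover time up to at least order $m\sqrt{\log m}$.

We leave two questions open. The first is whether the star also minimizes the vertex cover time asymptotically among all graphs with a given number of vertices. Our argument preserves net flows, whereas avoiding a vertex on a cycle may require rerouting them. The second is whether some graphs of bounded degree, such as expanders, attain the order $m\sqrt{\log m}$.

\appendix

\section{Proof of Lemma~\ref{lem:clock}}\label{app:clock}

\begin{proof}
Conditioning on $S(a)$ gives
\[
p_s(a)=\Ebb\bigl[\mathbf 1\{S(a)\le s\}\exp\bigl(-\rho^a(s-S(a))\bigr)\bigr].
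\]
After multiplication by $\rho^a$, this is the convolution formula for the density of $S(a+1)$. The expectation is at least $\exp(-\rho^as)\,\Pbb(F(s)\ge a)$. This proves (i). It also shows that
\begin{equation}\label{eq:mart}
\Ebb W(F(s))=\sum_{a\ge0}\rho^{-a}\,\Pbb(S(a+1)\le s)=\int_0^s\sum_{a\ge0}p_r(a)\,dr=s.
\end{equation}

Part (ii) is trivial for $a=0$, so let $a\ge1$. By \eqref{eq:mart} and Jensen's inequality, its left side is at most $\Ebb\sqrt{S'(a)}$. Let $\rho^{-(a-1)}\xi$ be the last summand of $S'(a)$, and put $b:=\rho^{-(a-1)}/W(a)\in[1-\rho,1]$. Averaging over the other summands and using Jensen's inequality again,
\[
\Ebb\sqrt{S'(a)}\le\sqrt{W(a)}\;\Ebb\sqrt{1-b+b\xi}.
\]
The last expectation is continuous in $b$, and by strict concavity it is less than one on $[1-\rho,1]$. Let $\theta$ be its maximum on this interval.

For (iii), note that $\rho^{-a}=1+(\rho^{-1}-1)W(a)$. So \eqref{eq:mart} gives $\Ebb\rho^{-F(s)}\le(1+s)/\rho=\rho^{-g(s)-1}$, and Markov's inequality bounds the upper tail. The lower tail is empty unless $a:=\lfloor g(s)-r\rfloor\ge0$. In that case
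\[
\Pbb(F(s)\le a)=\Pbb(S(a+1)>s)\le\frac{1+W(a+1)}{1+s}\le C\rho^{g(s)-a}\le C\rho^r.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:examples}(ii)}\label{app:complete}

\begin{proof}
Let the graph have $n$ vertices, and fix an integer $k\ge1$. Define the independent variables
\[
\zeta_e:=\sup_{s\ge0}\Bigl(|F_e(s)-g(s)|-\tfrac14|g(s)-k|\Bigr)_+.
\]
Since $F_e$ and $g$ are nondecreasing, restricting the supremum to the points where $g(s)$ is an integer changes it by at most $2$. By Lemma~\ref{lem:clock}(iii),
\[
\Pbb(\zeta_e>2+r)\le\sum_{i\ge0}C\rho^{r+|i-k|/4}\le C\rho^r,
\]
uniformly in $k$. By the Chernoff bound, there is $C_1=C_1(\lambda)$ such that the following holds with probability at least $1-2n\ee^{-(n-1)}$: at every vertex, the averages of $\zeta_e$ over the incoming arcs and over the outgoing arcs are both at most $C_1$. Work on this event.

Let $t:=2mk$. Let $s_u$ be the last ring used at $u$ during the first $t$ steps, or zero if there is none. Then $N_t(e)=F_e(s_{e^-})$. Put $g_u:=g(s_u)$ and $Q:=\max_u|g_u-k|$, and let $\bar g$ be the mean of the $g_u$. For every arc,
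\[
|N_t(e)-g_{e^-}|\le\zeta_e+Q/4.
\]
Averaging over all arcs gives $|k-\bar g|\le C_1+Q/4$.

The numbers of arrivals at and departures from a vertex $u$ differ by at most one. Averaging over its incoming and outgoing arcs therefore shows that $g_u$ is within $2C_1+Q/2+1$ of the mean of $(g_v)_{v\ne u}$, and hence also of $\bar g$. Thus $Q\le3C_1+1+3Q/4$, that is, $Q\le12C_1+4$.

Now choose $k:=\lceil g(2\log(2m))+12C_1+4\rceil=\lambda^{-1}\log\log m+O(1)$. Then $s_u\ge2\log(2m)$ for every $u$. With probability at least $1-1/(2m)$, every clock has rung by time $2\log(2m)$. On the intersection of the two events, $\tarc\le2mk$.
\end{proof}

\end{document}
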